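# Apresjan Clusters and Centroid-Based Hierarchical Clustering: Margins That Depend Only on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand and Diatta proved that, for seven standard linkage functions, Hierarchical Agglomerative Clustering (HAC) forms every Apresjan cluster. They asked which characteristics of a dataset give the same guarantee for linkages based on centroids. We answer in terms of dimension. In $\mathbb R^m$, the centroid and weighted centroid linkages form every Apresjan cluster whose defining inequalities hold with a multiplicative margin $(1+o(1))\sqrt{(m\log_2 m)/8}$. This margin does not depend on the number of points, and its leading constant is optimal. For Euclidean data of doubling dimension $\delta$, a margin $O(\delta)$ suffices in any ambient dimension. This is optimal up to a factor $O(\log^4\delta)$.

**Keywords—** Apresjan hierarchy, Hierarchical Agglomerative Clustering, Centroid linkage, Doubling dimension.

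## 1 Introduction

A subset $C$ of a dataset is an *Apresjan cluster* [1] if each of its elements is closer to all the elements of $C$ than to any element outside. It has *margin* $\lambda$ if it is closer by a factor greater than $\lambda$. A clustering method can reasonably be expected to find such subsets, at least when the margin is large.

Extending results of Benzécri [3] and of Bryant and Berry [5], Bertrand and Diatta [4, Theorem 5.3] proved that margin $1$ is enough for the single, complete, median, average, weighted average, Hausdorff and minimax linkages. They also showed that the merging levels then index the Apresjan hierarchy. For the centroid, weighted centroid and Ward linkages they gave counter-examples, and they asked which characteristics of the data restore the inclusion.

Dreveton *et al.* [7] gave necessary and sufficient conditions on an update rule for all Apresjan clusters to be formed, and the same three linkages violate them. Kuroda *et al.* [10] studied the hierarchies defined by margins. They proved that every method satisfying their axioms finds all sufficiently separated clusters, but these three linkages do not satisfy the axioms. For Ward linkage, Großwendt *et al.* [9] obtained recovery under a separation that grows with the imbalance of the cluster sizes.

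The difficulty with centroids is that points far from $C$ can, by merging repeatedly, produce a centroid close to $C$. The closest work on this drift is that of Bateni *et al.* [2], who bounded the height of dendrograms in $\mathbb R^m$. They observed that a long drift consumes exponentially many centroids, whose supply is limited by packing. Our upper bounds build on this idea. Their potential decays exponentially with distance and starts at $m^{O(m)}$, which suggests a drift bound of order $m\log m$; they do not consider cluster recovery. We use a comparison of variance with entropy, which gives the true order and also applies to intrinsic dimension.

Our results are the following, with logarithms in base $2$.

1. Both conclusions of [4, Theorem 5.3], inclusion and indexing, extend to the centroid and weighted centroid linkages under explicit margins that depend only on the dimension $m$ (Theorem 4.4). For inclusion, margin $4.1$ suffices in the plane and margin $7$ in $\mathbb R^{10}$, whatever the number of points, their weights and the handling of ties.
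2. The square of the least margin ensuring inclusion in $\mathbb R^m$ is $\frac18 m\log m+O(m\log\log m)$ (Theorem 5.3).
3. For Euclidean data of doubling dimension $\delta$, the least such margin is $O(\delta)$ and $\Omega(\delta/\log^4\delta)$ (Theorems 4.4 and 5.4).

Section 2 fixes the terminology. Section 3 reduces the problem to a bound on the variance of the clusters. Section 4 proves the sufficient conditions, and Section 5 constructs the datasets that give the lower bounds.

## 2 Background

Throughout, $S$ is a finite subset of a Euclidean space and $d(x,y)=\|x-y\|$. The constants implied by $O$ and $\Omega$ are absolute. A set is *$r$-separated* if its points are pairwise at distance greater than $r$. We say that $S$ has *doubling dimension at most* $\delta$, where $\delta\ge1$, if every subset of $S$ is covered by at most $2^\delta$ sets of at most half its diameter.

**Definition 2.1.** Let $\lambda\geq1$. A nonempty subset $C\subseteq S$ has *margin* $\lambda$ if
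$$\lambda\, d(x,y)<d(x,z)\qquad\text{for all }x,y\in C,\ z\in S\setminus C.$$
The collection of these subsets is denoted by $\mathcal A_\lambda$.

Thus $\mathcal A_1$ is the Apresjan hierarchy. Each $\mathcal A_\lambda$ is a subhierarchy of it, and is one of the locally separated hierarchies of [10].

The HAC algorithm with linkage $D$ starts from the partition $\mathcal C_0$ into singletons. At step $t$, it obtains $\mathcal C_t$ by merging a pair $A,B\in\mathcal C_{t-1}$ that minimizes $D$, with ties broken arbitrarily. The *level* of this step is $f_D(A\cup B)=D(A,B)$, and $f_D$ vanishes on singletons. The clusters produced by one run form a *$D$-linkage hierarchy*.

**Definition 2.2 (Centre-based linkage).** A linkage is *centre-based* if $D(A,B)=\|c_A-c_B\|$, where $c_{\{x\}}=x$ and, at each merge,
$$c_{A\cup B}=(1-\theta)c_A+\theta c_B$$
for some $\theta\in(0,1)$. The value of $\theta$ may vary arbitrarily from one merge to another.

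The centroid linkage (UPGMC) has $\theta=|B|/|A\cup B|$, and its version for weighted points is also centre-based. The weighted centroid linkage (WPGMC) of Gower [8] has $\theta=1/2$. It is computed by applying the usual recurrence to squared distances; the unsquared variant is treated in Remark 4.6.

**Notation 2.3.** Fix a run with a centre-based linkage. Let $\mu_{\{x\}}$ be the unit mass at $x$, and let $\mu_{A\cup B}=(1-\theta)\mu_A+\theta\mu_B$. Then $\mu_A$ is a probability measure on $A$ with mean $c_A$. We put
$$\operatorname{Var}(A)=\int\|x-c_A\|^2\,d\mu_A(x).$$
For $r>0$, let $\tau(r)$ be the largest $t$ such that the first $t$ steps all have level at most $r$. A cluster is *$r$-early* if it belongs to some $\mathcal C_t$ with $t\le\tau(r)$.

By the definition of $\tau(r)$, the centres of the members of $\mathcal C_{\tau(r)}$ are $r$-separated.

## 3 Preliminary results

In this section we fix a run with a centre-based linkage. Inversions may occur, so we first bound their depth.

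**Lemma 3.1.** *If a step has level $h$, then every later step has level at least $h/\sqrt2$.*

*Proof.* Consider the following property: all current centres are pairwise at distance at least $h/\sqrt2$, and all but one distinguished centre are pairwise at distance at least $h$. It holds just before the step of level $h$. We show that it is preserved.

Suppose that centres $a$ and $b$ are merged at level $\ell$. If $\ell<h$, one of them, say $a$, is the distinguished centre. If $\ell\ge h$, all distances are at least $h$, and we may declare $a$ distinguished. Every other centre $z$ satisfies $\|a-z\|\ge \ell$ and $\|b-z\|\ge h$. Hence the new centre $c=(1-\theta)a+\theta b$ satisfies
$$\begin{aligned}\|c-z\|^2&=(1-\theta)\|a-z\|^2+\theta\|b-z\|^2-\theta(1-\theta)\ell^2\\&\ge(1-\theta)^2\ell^2+\theta h^2\ \ge\ (1+\theta^2)h^2/2.\end{aligned}$$
The property therefore holds with $c$ distinguished. □

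**Proposition 3.2.** *Assume that $\operatorname{Var}(Z)\le\rho^2r^2$ for every $r>0$ and every $r$-early cluster $Z$. Let $C\in\mathcal A_\lambda$.*

*(i) If $\lambda\ge\rho+2$, then the run forms $C$.*

*(ii) If $\lambda\ge\sqrt2(\rho+2)$, then $f_D(C)<f_D(C')$ for every cluster $C'\supsetneq C$ of the run.*

*Proof.* The case $C=S$ is trivial. So is the case $|C|=1$, since all levels are positive by Lemma 3.1. Otherwise, let $\Delta$ be the diameter of $C$, and let $x_0$ be an endpoint of a diameter. Every point outside $C$ is at distance greater than $\lambda\Delta$ from $x_0$.

The centre of a cluster $X\subseteq C$ lies within $\Delta$ of $x_0$. An $r$-early cluster $Z$ has an element within $\rho r$ of $c_Z$. If $Z$ is disjoint from $C$, it follows that
$$D(X,Z)>(\lambda-1)\Delta-\rho r.\tag{1}$$

(i) As long as $C$ is a union of at least two current clusters, each step has level at most $\Delta$. All current clusters are then $\Delta$-early. By (1), a cluster inside $C$ and a cluster outside $C$ are at distance greater than $\Delta$, so they are not merged. Thus $C$ remains a union of current clusters until it is formed, and $f_D(C)\le\Delta$.

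(ii) Let $C$ be merged with $Z$ at step $t$. If $t\le\tau(\sqrt2\Delta)$, then (1) gives $D(C,Z)>(2\sqrt2-1)\Delta>\sqrt2\Delta$, a contradiction. So one of the first $t$ steps has level greater than $\sqrt2\Delta$. By Lemma 3.1, step $t$ and all later steps have level greater than $\Delta\ge f_D(C)$. □

It remains to bound the variance of an $r$-early cluster. By scaling, we may assume that the cluster is $1$-early.

**Notation 3.3.** Fix a $1$-early cluster $Z$, and put $\mu=\mu_Z$ and $\sigma^2=\operatorname{Var}(Z)$. For $0<r\le1$, let $\mathcal P_r$ be the partition of $Z$ induced by $\mathcal C_{\tau(r)}$. It is either $\{Z\}$ or a subfamily of $\mathcal C_{\tau(r)}$, so its members are clusters with $r$-separated centres. Set
$$V(r)=\sum_{A\in\mathcal P_r}\mu(A)\operatorname{Var}(A),\qquad H(r)=-\sum_{A\in\mathcal P_r}\mu(A)\log\mu(A).$$

Conditioning $\mu$ on a cluster $A\subseteq Z$ gives $\mu_A$. Hence
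$$\sigma^2=V(r)+\sum_{A\in\mathcal P_r}\mu(A)\|c_A-c_Z\|^2.\tag{2}$$
We have $V(1)=\sigma^2$, $H(1)=0$, and $V(r)=0$ for small $r$. The function $H$ is nonincreasing and bounded by $\log|Z|$.

**Lemma 3.4.** *For $0<r'\le r\le1$, we have*
$$V(r)-V(r')\le\frac{r^2}4\big(H(r')-H(r)\big),\tag{3}$$
$$V(r)\le\frac{r^2}{4}\sum_{i\ge0}4^{-i}\big(H(2^{-i-1}r)-H(r)\big).\tag{4}$$

*Proof.* One passes from $\mathcal P_{r'}$ to $\mathcal P_r$ by merges of level at most $r$. Merging $A$ and $B$ increases the sum defining $V$ by $\mu(A\cup B)\,\theta(1-\theta)D(A,B)^2$. It decreases the entropy by $\mu(A\cup B)$ times the binary entropy of $\theta$, which is at least $4\theta(1-\theta)$ (see [14]). Summing over the merges gives (3). To obtain (4), apply (3) to the pairs $(2^{-i-1}r,2^{-i}r)$, sum over $i$, and use $H(2^{-i}r)\ge H(r)$. □

## 4 Sufficient margins in terms of the dimension of the dataset

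We bound $H$, first through the ambient dimension and then through the doubling dimension. Put
$$L_m=\log(15m),\qquad \rho_m^2=\frac m8\Big(1+\frac3{L_m}\Big)\log\big(25\,m\,L_m^2\big).$$
Then $\rho_m\ge1$, and $\rho_m^2=\frac18m\log m+O(m\log\log m)$ as $m\to\infty$.

**Proposition 4.1.** *If $S\subset\mathbb R^m$, then every $r$-early cluster has variance at most $\rho_m^2r^2$.*

*Proof.* We use Notation 3.3 and may assume $\sigma\ge1$. Given $r\le1$, let $M$ be the random point equal to $c_A$ with probability $\mu(A)$, for $A\in\mathcal P_r$. Let $U$ be independent of $M$ and uniform in the ball of radius $r/2$ centred at $0$.

This ball contains a cube of side $r/\sqrt m$, and its translates by the $c_A$ are disjoint. So the differential entropy of $M+U$ is at least $H(r)+m\log(r/\sqrt m)$. By (2), $\mathbb E\|M+U-c_Z\|^2\le5\sigma^2/4$. The Gaussian law maximizes entropy for a given second moment [6], so this entropy is at most $\frac m2\log\big(5\pi e\sigma^2/(2m)\big)$. Therefore
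$$H(r)\le m\log(5\sigma/r).$$

Let $0<\varepsilon\le1$ and $L=\log(5\sigma/\varepsilon)\geq2$. Applying (3) to the pair $(\varepsilon,1)$ and (4) to $\varepsilon$, we get
$$\sigma^2\le\frac{mL}4+\frac{m\varepsilon^2}4\sum_{i\ge0}4^{-i}(L+i+1)\le\frac m8(1+3\varepsilon^2)\log\frac{25\sigma^2}{\varepsilon^2}.\tag{5}$$
For $\varepsilon=1$, this gives $\sigma^2\le m\log(5\sigma)\le3m\sigma$. Hence $\sigma\le3m$, and then $\sigma^2\le mL_m$. Substituting this bound in the right-hand side of (5), with $\varepsilon^2=1/L_m$, yields $\sigma\le\rho_m$. □

This argument does not carry over to the doubling dimension, because the centres lie outside $S$ and need not obey its packing bounds. The next lemma replaces those bounds. It uses two classical inequalities for a standard Gaussian vector $G$ and a finite set $T$ [15, Theorems 7.4.1 and 8.1.3]:

- *Sudakov:* if $T$ is $r$-separated, then $r\sqrt{\log|T|}=O\big(\mathbb E\max_{t\in T}\langle G,t\rangle\big)$.
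- *Dudley:* $\mathbb E\max_{t\in T}\langle G,t\rangle=O\big(\int_0^\infty\sqrt{\log N(T,\varepsilon)}\,d\varepsilon\big)$, where $N(T,\varepsilon)$ is the least number of balls of radius $\varepsilon$ covering $T$.

**Lemma 4.2.** *Let $S$ have doubling dimension at most $\delta$, and let $x\in S$ and $L>0$. Let $T$ be a finite $r$-separated set. Assume that each point of $T$ is the mean of a probability measure $\nu$ on $S$ with $\int\|y-x\|^2d\nu(y)\le L^2$. Then $\log|T|=O(\delta L^2/r^2)$.*

*Proof.* For $k\ge0$, let $S_k=\{y\in S:\|y-x\|\le2^kL\}$ and $W_k=\max_{y\in S_k}\langle G,y-x\rangle\ge0$. We have $N(S_k,\varepsilon)\le(2^{k+2}L/\varepsilon)^\delta$ for $\varepsilon\le2^kL$, and one ball suffices for larger $\varepsilon$. Dudley's inequality gives $\mathbb EW_k=O(2^kL\sqrt\delta)$. Thus $W=\sum_k4^{-k}W_k$ has expectation $O(L\sqrt\delta)$.

Given $y\in S$, let $k$ be least such that $y\in S_k$. Then
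$$\langle G,y-x\rangle\le4^kW\le\big(1+4\|y-x\|^2/L^2\big)W.$$
Integrating against $\nu$ shows that $\langle G,t-x\rangle\le5W$ for all $t\in T$. Sudakov's inequality concludes the proof. □

**Proposition 4.3.** *If $S$ has doubling dimension at most $\delta$, then every $r$-early cluster has variance $O(\delta^2r^2)$.*

*Proof.* We use Notation 3.3 and may assume $\sigma\ge1$. We first show that, for an absolute constant $\gamma_0$ and all $r\le 1$,
$$H(r)\le2\delta\log(\sigma/r)+\gamma_0\,\delta\big(1+V(r)/r^2\big).\tag{6}$$

Fix a maximal $r$-separated subset of $S$. For each $A\in\mathcal P_r$, choose in it a point $x_A$ with $\|x_A-c_A\|\le\sqrt{\operatorname{Var}(A)}+r$. Let $i_A$ and $k_A$ be the least nonnegative integers such that
$$\operatorname{Var}(A)\le4^{i_A}r^2,\qquad\|x_A-c_Z\|\le2^{k_A}r.$$
Draw $A$ with probability $\mu(A)$. Then $\mathbb E\,4^{i_A}\le1+4V(r)/r^2$. By (2), $\mathbb E\|x_A-c_Z\|\le2\sigma+r$. Hence $\mathbb E\,2^{k_A}\le7\sigma/r$, and so $\mathbb E\,k_A\le\log(7\sigma/r)$.

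We bound the entropy of $A$ by revealing $i_A$, $k_A$, $x_A$ and $A$ in turn.

- A nonnegative integer random variable has entropy at most its mean plus one, by comparison with the law $2^{-k-1}$.
- Given $k_A$, the point $x_A$ has at most $2^{\delta(k_A+1)}$ possible values.
- We have $\int\|y-x_A\|^2d\mu_A\le5\cdot4^{i_A}r^2$. By Lemma 4.2, given $i_A$ and $x_A$, the cluster $A$ has at most $2^{O(\delta4^{i_A})}$ possible values.

Therefore
$$H(r)\le \mathbb E\,i_A+1+(\delta+1)(\mathbb E\,k_A+1)+O(\delta\,\mathbb E\,4^{i_A}),$$
which implies (6).

Inequalities (4) and (6) bound $V$ and $H$ in terms of each other. To combine them, choose an integer $j\ge0$ that maximizes $H(2^{-j})-2\delta j$, and call the maximum $Q$. It exists because $H$ is bounded. With $r=2^{-j}$, maximality gives $H(2^{-i-1}r)-H(r)\le2\delta(i+1)$ for all $i\ge0$. Then (4) gives $V(r)\le\delta r^2$, and (6) gives
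$$Q\le2\delta\log\sigma+\gamma_0\delta(1+\delta).$$
Finally, $H(2^{-i-1})\le Q+2\delta(i+1)$ for all $i\geq0$, so (4) with $r=1$ yields $\sigma^2\le Q/3+\delta$. Thus $\sigma^2\le\delta\sigma+O(\delta^2)$, and $\sigma=O(\delta)$. □

Propositions 3.2, 4.1 and 4.3 together give the following theorem.

**Theorem 4.4.** *There is an absolute constant $\gamma$ with the following property. Let $D$ be a centre-based linkage, and assume either that*

*(a) $S\subset\mathbb R^m$ and $\lambda\ge\rho_m+2$, or that*

*(b) $S$ has doubling dimension at most $\delta$ and $\lambda\ge\gamma\delta$.*

*Then every $D$-linkage hierarchy contains $\mathcal A_\lambda$. Moreover, $f_D(C)<f_D(C')$ whenever $C\in\mathcal A_{\sqrt2\lambda}$ and $C'\supsetneq C$ belongs to that hierarchy. In particular, $\mathcal A_{\sqrt2\lambda}$ is indexed by $f_D$.*

**Corollary 4.5.** *If every Apresjan cluster of $S$ has a margin satisfying (a) or (b), then every centroid-linkage hierarchy and every weighted-centroid-linkage hierarchy contains the Apresjan hierarchy.*

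**Remark 4.6.** In [4], the WPGMC recurrence is applied to $d$ rather than to $d^2$. This variant is also covered. Indeed, $(S,\sqrt d)$ embeds isometrically in a Euclidean space [11], and the recurrence computes the squared distances between centres in that space. Passing to $\sqrt d$ at most doubles the doubling dimension and turns margin $\lambda$ into margin $\sqrt\lambda$. By (b), a margin $O(\delta^2)$ suffices.

**Remark 4.7.** No such theorem holds for Ward linkage, even on the line (compare [9]). Let $C$ consist of $N$ points in $[0,\varepsilon]$ and $N$ points in $[1-\varepsilon,1]$, and let $S=C\cup\{\lambda+2\}$. Then $C$ has margin $\lambda$. For small $\varepsilon$, the two groups are formed first. Merging them costs about $N/2$, whereas merging either with the remaining point costs less than $(\lambda+2)^2$. So $C$ is not formed when $N$ is large.

## 5 Datasets for which smaller margins are not sufficient

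In this section, $D$ is the centroid linkage with unit weights or the weighted centroid linkage. Let $\Lambda(m)$ be the infimum of those $\lambda$ such that, for every finite $S\subset\mathbb R^m$, every $D$-linkage hierarchy contains $\mathcal A_\lambda$. Define $\Lambda^*(\delta)$ in the same way for Euclidean datasets of doubling dimension at most $\delta$.

We construct sets that lie far from the origin but collapse onto it through short merges. Read from the root, both constructions use moves orthogonal to the current position, as in balancing games [13]. They also keep paths apart once these have diverged, a requirement reminiscent of tree codes [12].

**Definition 5.1 (Collapsing tree).** Let $1>h_1>\dots>h_k>0$. A *collapsing tree* assigns a point $p_w$ to each word $w$ of length at most $k$ over $\{-1,+1\}$, so that $p_\emptyset=0$ and, for $1\le t\le k$:

(α) if $w$ has length $t-1$, its two children are placed at $p_w\pm v_w$, where $\|v_w\|=h_t/2$;

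(β) if $w$ has length $t$, $w'$ has length $t$ or $t-1$, and they differ at some position $i\le t-1$, then $\|p_w-p_{w'}\|>h_t$.

We call $v_w$ in (α) the *move at time $t$*. The *leaves* are the points $p_w$ with $w$ of length $k$.

**Lemma 5.2.** *Assume that all leaves of a collapsing tree have norm at least $R>2$. Let $e$ be a unit vector, let $C=\{0,e\}$, and let $S$ consist of $C$ and the leaves. Then $C$ has margin $\lambda$ for every $1\le\lambda<R-1$, and $C$ belongs to no $D$-linkage hierarchy.*

*Proof.* The claim on the margin is clear. Identify a word with the set of leaves below it. We claim that, until $0$ or $e$ is merged, the other clusters are words $w$ with centres $p_w$, and that their lengths differ by at most one.

Assume this holds, and let $t\geq1$ be the greatest current length. Words of length $t$ occur in sibling pairs, at distance $h_t$. By (α), (β) and $h_{t-1}>h_t$, all other pairs of current words are farther apart. So a merge between two words joins siblings of length $t$. They have the same size, so the new centre is their midpoint for both linkages. This proves the claim.

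During this period, some pair of centres is always at distance less than $1$. It is either a sibling pair, or the root and the point $0$. Hence $\{0\}$ and $\{e\}$ are never merged with each other. □

**Theorem 5.3.** *As $m\to\infty$,*
$$\Lambda(m)^2=\tfrac18\,m\log m+O(m\log\log m).$$

*Proof.* The upper bound follows from Theorem 4.4. For the lower bound, let $m$ be large, $q=\lceil\log m\rceil$ and $g=\lfloor m/q\rfloor-1$. Fix mutually orthogonal subspaces $E_b\subset\mathbb R^m$ of dimension $g+1$, indexed by $b$ modulo $q$. Put
$$\eta=q\,4^g\,(\sqrt g/4)^{-(g-1)},$$
and let $k$ be the largest multiple of $g$ such that $2^k\eta^{q-1}<1$. Since $\log(1/\eta)=\frac12g\log g-O(g)$, we have
$$k=\tfrac12m\log m-O(m\log\log m).$$
Choose $1>h_1>\dots>h_k$ with $h_k^2\ge1-1/m$.

*The moves.* Divide time into rounds of length $g$, and let $\mathcal W_b$ be the set of words of length $bg$. For each $a\in\mathcal W_{b-1}$ we shall choose a *frame*, that is, orthonormal vectors $u_1,\dots,u_g\in E_b$ orthogonal to $p_a$. Below $a$, the move at time $t=(b-1)g+i$ is $h_tu_i/2$, for $1\le i\le g$. Then (α) holds. Every move is orthogonal to the current position, so all leaves have squared norm
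$$R^2=\tfrac14\sum_th_t^2=\tfrac18m\log m-O(m\log\log m).$$
By Lemma 5.2, it suffices to choose the frames so that (β) holds.

*Choice of the frames.* Let $a,a'\in\mathcal W_b$ and $0\le s\le\min(b,q-1)$. Call $a'$ an *$s$-rival* of $a$ if both of the following hold:

- the prefix of $a'$ in $\mathcal W_{b-s}$ strictly precedes that of $a$ in lexicographic order;
- the projection of $p_a-p_{a'}$ on each of the $s$ spaces $E_{b-s+1},\dots,E_b$ has norm at most $1$.

We arrange, by induction on $b$, that each $a\in\mathcal W_b$ has at most $2^{bg}\eta^s$ $s$-rivals. This is automatic for $s=0$.

Treat the words $a\in\mathcal W_{b-1}$ in lexicographic order. Say that an earlier word $a'$ *clashes* with $a$ if $a$ and $a'$ have extensions in $\mathcal W_b$ whose projections on $E_b$ are within distance $1$. Take a uniformly random frame in a fixed $g$-dimensional subspace of $E_b$ orthogonal to $p_a$. The projection of each extension of $a$ is then uniform on a sphere of radius $\varrho\ge\sqrt g/4$ in a $g$-dimensional affine space.

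A unit ball contains at most a fraction $\varrho^{-(g-1)}$ of this sphere. Indeed, the part it contains lies on the boundary of a convex subset of a $g$-dimensional unit ball, and surface area is monotone on convex sets. There are $4^g$ pairs of extensions, so a given $a'$ clashes with $a$ with probability at most $\eta/q$.

For each $s\le\min(b-1,q-2)$, Markov's inequality bounds by $1/q$ the probability that more than a fraction $\eta$ of the $s$-rivals of $a$ clash with $a$. There are at most $q-1$ such events, so we can fix a frame that avoids them all. Now every $(s+1)$-rival of an extension of $a$ extends an $s$-rival of $a$ that clashes with $a$. Their number is therefore at most $2^g\cdot\eta\cdot2^{(b-1)g}\eta^s$, which completes the induction. By the choice of $k$, no word has a $(q-1)$-rival.

*Verification of (β).* Let $i$ be the first position at which $w$ and $w'$ differ. Let $i$ lie in round $b'$ and $t$ in round $b$.

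If $b-b'<q$, all moves after time $i$ on both paths are orthogonal to the move at time $i$. Hence $\|p_w-p_{w'}\|\ge h_i>h_t$.

If $b-b'\ge q$, the prefixes of $w$ and $w'$ in $\mathcal W_{b-q}$ are distinct. Neither of their prefixes in $\mathcal W_{b-1}$ is a $(q-1)$-rival of the other. So the projections of the latter prefixes on one of $E_{b-q+1},\dots,E_{b-1}$ are more than $1$ apart. Round $b$ does not alter these projections, and thus $\|p_w-p_{w'}\|>1>h_t$. □

The doubling dimension allows a much longer drift. The idea is to keep the internal nodes apart by means of high-dimensional labels, and to turn these labels into sparse vectors before the leaves are reached.

**Theorem 5.4.** *As $\delta\to\infty$, we have $\Lambda^*(\delta)=O(\delta)$ and $\Lambda^*(\delta)=\Omega(\delta/\log^4\delta)$.*

*Proof.* The upper bound follows from Theorem 4.4. For each large integer $g$, we construct a collapsing tree with $R=\Omega(g/\log^2g)$ for which the dataset of Lemma 5.2 has doubling dimension $O(g\log^2g)$. Taking $g$ to be a small constant times $\delta/\log^2\delta$ then proves the lower bound.

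*Parameters.* Let $K=321$, $n=\lfloor g/\log^4g\rfloor$, $J=2n$ and $s=40ng$. Divide time into stages $j=0,\dots,J$, where stage $j$ consists of $n_j=\lceil n/2^j\rceil$ rounds of length $g$. The number $k_j$ of times before stage $j$ is at most $(2n+j)g$. Hence $k_J\le2gJ$, and the total depth is $k=k_J+g\le s/8$.

Put $a_j=2^{-j}/3$. Choose a strictly decreasing sequence $(h_t)$ with $\frac{19}4a_j^2<h_t^2<5a_j^2$ for $t$ in stage $j$.

The space is an orthogonal sum of subspaces, which we call *registers*. The *content* of a register at a word $w$ is the projection of $p_w$ on it. We now describe the components of the move $v_w$ at a time $t$ of stage $j$, where $w=w_1\cdots w_{t-1}$.

*1. Short register.* It has an orthonormal basis $e(i,\pm1)$, with $i$ taken modulo $2g$. The component of $v_w$ is $a_je(t,w_{t-1})$, with the convention $w_0=1$.

*2. Archives.* Let $m_j=\min(2gj,k_j)$. This sequence is increasing and concave, with $m_0=0$, $m_1\le2g$ and $m_J=k_J$. So the intervals $I_j=(m_{j-1},m_j]$ have length at most $2g$ and cover all times before stage $J$.

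Each stage $j\ge1$ has $K$ archive registers. Each of them has an orthonormal basis indexed by the sign patterns on $I_j$. At the $\kappa$-th time of the stage, for $\kappa\le K$, the component of $v_w$ in the $\kappa$-th archive is $a_j/4$ times the basis vector indexed by $w|_{I_j}$. The archives do not change otherwise.

*3. Writing labels.* Each stage $j<J$ has $K$ label registers. Each of them is a copy of $\mathbb R^s$, divided into $40n$ blocks of $g$ coordinates. Put $b_j=a_j/(4\sqrt s)$. At the $\kappa$-th time of each round of stage $j$, for $\kappa\le K$, the $\kappa$-th register is *written*. This means that its content $b_jy_w$, where $y_w\in\mathbb Z^s$, becomes $b_j(y_w\pm z_w)$ for some $z_w\in\{-1,1\}^s$. We choose the $z_w$ one word at a time so that:

- in every block, the inner product of $y_w$ and $z_w$ has absolute value at most $g$;
- both points $y_w\pm z_w$ are at distance greater than $\sqrt s/2$ from all points $y_{w'}\pm z_{w'}$ already chosen at this time.

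Under the first condition, each writing adds at most $3g$ to the squared norm of a block. So the blocks of $y_w$ have squared norm at most $3gn_j$ throughout the stage. By Hoeffding's inequality, a uniformly random $z_w$ violates the first condition with probability at most $80n\,e^{-g/(6n)}$.

Two sign vectors in a ball of radius $\sqrt s/2$ differ in at most $s/4$ coordinates. By Hoeffding's inequality again, such a ball has probability at most $e^{-s/8}$. The second condition thus fails with probability at most $2^{k+1}e^{-s/8}$. Both bounds tend to $0$, so a suitable $z_w$ exists.

Consequently, just after a register of stage $j$ is written, its contents at distinct words are more than $a_j/8$ apart.

*4. Making labels sparse.* During stage $j\ge1$, we modify the label registers of stage $j-1$. On a given branch, let $b_{j-1}y^i$, for $1\le i\le40Kn$, be the contents of their blocks at the start of stage $j$.

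Put $L=\lceil\log(40Kn)\rceil$ and $u=\lfloor n_j(g-K)/L\rfloor$. Fix $L$ disjoint sets of $u$ times in stage $j$, avoiding the first $K$ times of every round. Let $T_1,\dots,T_L$ be the sums of the letters over these sets. Assign distinct patterns $\epsilon^i\in\{-1,1\}^L$ to the blocks, and set
$$\varphi_i=\max\Big(0,\ \min_{1\le l\le L}\epsilon^i_lT_l\Big).$$
At most one $\varphi_i$ is nonzero.

For uniformly random letters, all the $\varphi_i$ have the same mean $\phi_j=2^{-L}\,\mathbb E\min_l|T_l|$. Each value of $T_l$ has probability at most $u^{-1/2}$, and the possible values are $2$ apart. So $\mathbb P(|T_l|\le x)\le2x/\sqrt u$ for $x\ge1$. Taking $x=\sqrt u/(4L)$ and a union bound over $l$ gives
$$2^{-L}\sqrt u/(8L)\le\phi_j\le u.\tag{7}$$

At a word $w$ in stage $j$, define the content of block $i$ to be
$$b_{j-1}\,y^i\,\mathbb E[\varphi_i\mid w]/\phi_j.$$
This has the correct initial value, and it does not change during the first $K$ times of a round. Its value at a word is the average of its values at the two children, so it defines a component of $v_w$.

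Changing one letter changes at most two of the $\varphi_i$, each by at most $2$. By (7), $n_{j-1}\le2n_j$ and $u\ge n_jg/(2L)$, this component has norm at most
$$\frac{2b_{j-1}\sqrt{3gn_{j-1}}}{\phi_j}=O\big(a_j\sqrt{nL^3/g}\,\big)=O\big(a_j/\sqrt{\log g}\,\big).$$
This is at most $a_j/4$ for large $g$. After stage $j$, these registers no longer change.

*5. Plane.* The components above have total squared norm at most $\frac98a_j^2$. The last register is a plane. The component of $v_w$ in it is orthogonal to the current content, and its length is chosen so that $\|v_w\|=h_t/2$. This length is at least $a_j/4$. Thus (α) holds, and stage $0$ alone shows that every leaf has norm at least $R=\sqrt{ng}/12=\Omega(g/\log^2g)$.

*Verification of (β).* Let $t$ lie in stage $j$, and let $i\le t-1$ be the first position at which $w$ and $w'$ differ. It suffices to show that $\|p_w-p_{w'}\|^2\ge5a_j^2$.

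Suppose first that $t-i<2g$. In the short register, the coordinates along $e(i,w_{i-1})$ differ by at least $2a_j$, and those along $e(i+1,w_i)$ differ by at least $a_j$. This gives the bound.

Suppose now that $t-i\ge2g$. Then $i$ precedes both the round containing $t$ and the previous round. There are three cases.

- The time $t$ is among the first $K$ times of stage $j$, so that $j\geq1$. The $K$ label registers of stage $j-1$ were written in the previous round and have not changed since. Each contributes more than $a_j^2/64$ to the squared distance.
- The time $t$ is later in stage $j$, and $j<J$. At least $K-1=320$ label registers of stage $j$ were last written at a time in $(i,t-1]$. Each contributes more than $a_j^2/64$.
- The time $t$ is later in stage $J$. This stage has only one round, so $i\in I_{j'}$ for some $j'\le J$. The archives of stage $j'$ contribute $2Ka_{j'}^2/16>5a_J^2$.

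In each case the total is at least $5a_j^2$, which proves (β).

*Doubling dimension.* Take the unit vector of Lemma 5.2 in the plane register. Let $F_j$ be the projection of $S$ on the archive and label registers of stage $j$. Then
$$S\subset\mathbb R^{4g+2}\times F_0\times\dots\times F_J.$$
At the leaves, the archives of a stage have at most $2^{2g+K}$ possible contents. The label registers of stage $j$ have at most one nonzero block. This block is $b_j/\phi_{j+1}$ times an integer vector whose entries are bounded by $g^3$ in absolute value. Hence $\log|F_j|=O(g\log g)$. By (7), there is an absolute constant $c$ such that all nonzero distances in $F_j$ lie between $a_jg^{-c}$ and $a_jg^c$.

Let $X\subseteq S$ have diameter $\Delta>0$. The factors $F_j$ with $a_jg^{-c}>\Delta$ are constant on $X$. The product of those with $a_jg^c\le\Delta/8$ has diameter at most $\Delta/4$. Only $O(\log g)$ factors remain, and together they take at most $2^{O(g\log^2g)}$ values. Finally, the projection of $X$ on $\mathbb R^{4g+2}$ splits into $2^{O(g)}$ parts of diameter at most $\Delta/4$. So $X$ is covered by $2^{O(g\log^2g)}$ sets of diameter at most $\Delta/2$. □

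## 6 Final remarks

The ten standard linkages considered in [4] fall into three classes, according to the margin that guarantees the formation of a cluster in $\mathbb R^m$ for datasets of arbitrary size. Margin $1$ suffices for seven of them [4]. The centroid and weighted centroid linkages need $(1+o(1))\sqrt{(m\log m)/8}$, and no margin suffices for Ward linkage. When only the doubling dimension $\delta$ is known, the threshold for the second class is still finite, but it rises to $\delta^{1-o(1)}$.

These thresholds concern the worst case, and a particular dataset may need a smaller margin. We have not closed the logarithmic gap in Theorem 5.4, and we do not claim that the factor $\sqrt2$ in the indexing statement is optimal. The exact values of $\Lambda(2)$ and $\Lambda(3)$ also remain to be found.
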